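# Prime factors of log-affine models for contingency tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference in a log-affine model can be localized by cutting the model along a saturated statistic or by splitting it into contexts. Which cuts are visible depends on how the cells are coded by variables. We allow all codings and prove that the final pieces are unique: they are the maximal prime statistics onto which the model collapses. In algebraic terms this is a unique factorization theorem for toric fiber products of codimension zero. We determine the prime factors of all hierarchical models. Models without prime factors are characterized by an elimination ordering and are recognized in polynomial time. In contrast, it is NP-complete to decide whether a given model has any proper decomposition.

## 1 Introduction

Decomposition is a basic tool in the analysis of multiway tables, since it replaces one large fitting problem by several small ones. For graphical and hierarchical models the outcome is well understood. Cutting along dividers leads to a unique family of components, which can be found in polynomial time (Tarjan (1985), Leimer (1993), Malvestuto and Moscarini (2000)). Hara, Sei and Takemura (2012) extended the decomposition to an arbitrary log-affine model by means of two linear conditions, saturation of the divider and conformality. They obtained a smallest ambient decomposable model, and they also treated the split models of Højsgaard (2003).

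All these results refer to a fixed list of variables. A log-affine model, however, is only a space of functions on a finite set of cells, and its likelihood does not depend on the names of the cells. A square table may be indexed by row and column, or by an unordered pair and a signed difference. A model with no divider in one coding can have one in another. Hence it is natural to ask whether two analysts, each free to recode the cells at every step, can arrive at different indecomposable pieces.

Once the coding is free, a decomposition is a toric fiber product of codimension zero (Sullivant (2007)). The maximum likelihood estimator (MLE) factorizes under this product (Améndola, Kosta and Kubjas (2020)), and several authors have looked for it in given models. Coons, Harrington and Paul (2024) gave criteria for a product along a coordinate of a quasi-independence model. They also showed that two-way quasi-independence models with rational MLE are iterated products of linear ideals. Duarte et al. (2026) described the products among three-dimensional lattice polytopes. Aprile et al. (2021) gave a polynomial-time recognition algorithm when the divider has a fixed number of levels and is specified by rows of the input matrix. As far as we know, uniqueness of the factors without a fixed coding has been available only for operations with no divider, such as Cartesian products and joins (Hatanaka (2013), Gleason and Hubard (2016), Aprile et al. (2021)).

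In this article we prove uniqueness for arbitrary dividers. The prime factors agree as statistics on the original cells, and not merely up to isomorphism. We then show that, unlike the components of a graph, they cannot be computed in polynomial time unless P = NP. Nevertheless a greedy algorithm decides whether a model is an iterated toric fiber product of saturated models.

Section 2 sets up decompositions without reference to variables, and Section 3 proves unique factorization. Section 4 treats hierarchical models. Section 5 contains the two results on computation. Section 6 gives examples, one of which shows that uniqueness fails for unsaturated dividers. Section 7 lists some remaining problems.

## 2 Definitions and notations

### 2.1 Log-affine models and saturated statistics

Let $\mathcal I$ be a finite set of cells, $L\subset\mathbb R^{\mathcal I}$ a linear subspace containing the constants, and $h$ a positive function on $\mathcal I$. Put $\Theta=\log h+L$. The *model* $\mathcal M=(\mathcal I,\Theta)$ consists of the probability functions $p$ with $\log p\in\Theta$.

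A *configuration* of $\mathcal M$ is a matrix whose rows span $L$. Its columns are denoted by $q(i)$, $i\in\mathcal I$, and elements of $L$ are regarded as linear forms on their span. We assume that $L$ separates the cells, that is, the columns are distinct. This can always be arranged by merging cells with equal columns and adding their weights $h(i)$.

A *statistic* is a map $a$ from $\mathcal I$ onto a finite set of levels. We write $F_a$ for the space of functions of $a$ and put $L_a=L\cap F_a$. A statistic $a$ is *saturated* if $F_a\subset L$. An event $E\subset\mathcal I$ is saturated if $1_E\in L$, and the model is saturated if $L=\mathbb R^{\mathcal I}$.

### 2.2 Decompositions and splits

**Definition 1.** Let $a,b,s$ be statistics such that $s$ is a function of $a$ and also a function of $b$. Call $\mathcal I_t=\{s=t\}$ a *stratum*, and put $A_t=a(\mathcal I_t)$, $B_t=b(\mathcal I_t)$. The triple $(a,b,s)$ is a *decomposition* of $\mathcal M$ if

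1. $(a,b)$ maps each stratum $\mathcal I_t$ bijectively onto $A_t\times B_t$;
2. $s$ is saturated;
3. $L=L_a+L_b$ and $\Theta\subset F_a+F_b$.

It is *proper* if neither $a$ nor $b$ is injective.

We identify $\mathcal I_t$ with $A_t\times B_t$. Write $h=h_ah_b$ with positive $h_a\in F_a$, $h_b\in F_b$. The two *factors* are the models $\mathcal M_a$ and $\mathcal M_b$ on the levels of $a$ and $b$, given by $\log h_a+L_a$ and $\log h_b+L_b$. They do not depend on the choice of $h_a,h_b$, because $F_a\cap F_b=F_s\subset L$. Conditions 1–3 imply that $L_a$ and $L_b$ separate their levels.

When $a,b,s$ are marginal cells of a multiway table and $h=1$, Conditions 2 and 3 are the saturation and conformality of Hara, Sei and Takemura (2012). For an integer configuration and $h=1$, Definition 1 says that the toric ideal is a codimension zero toric fiber product after the cells are relabeled.

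**Definition 2.** A *split* of $\mathcal M$ is a partition $\mathcal I=E_1\sqcup E_2$ into nonempty sets with $1_{E_1}L\subset L$. Its factors $\mathcal M_1,\mathcal M_2$ are obtained by restricting $\Theta$ to $E_1$ and $E_2$. A model is *prime* if it has at least two cells, no split and no proper decomposition.

Under a split, the part of a linear relation among the columns that is supported on $E_1$ is again a relation. Hence every circuit (minimal dependent set) of columns lies on one side. A saturated model splits into single cells.

A *complete factorization* is a binary tree obtained by applying splits and proper decompositions until each piece is prime or has one cell. It exists because each step reduces the number of cells. Both steps localize the MLE. For a table $x$ with positive entries and total $n$,

$$
\hat p(i)=\frac{\hat p_a(a(i))\,\hat p_b(b(i))}{x(\mathcal I_{s(i)})/n},
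\qquad\text{respectively}\qquad
\hat p(i)=\frac{x(E_r)}{n}\,\hat p_r(i)\quad(i\in E_r). \tag{1}
$$

Indeed each right-hand side belongs to the model and reproduces the sufficient statistic.

**Example 1.** Consider the $2\times2\times2$ model in which $i_1$ and $i_3$ are conditionally independent given $i_2$. It has the decomposition $a=(i_1,i_2)$, $b=(i_2,i_3)$, $s=i_2$. The statistic which equals $i_1$ when $i_2=1$ and $i_3$ when $i_2=2$ is saturated. It is a function neither of $a$ nor of $b$.

For graphs, a clique always lies on one side of a separator. Example 1 shows that this fails once recoding is allowed. It remains true within each stratum.

**Lemma 1.** *Let $(a,b,s)$ be a decomposition of $\mathcal M$.*

1. *On each stratum, a saturated statistic is a function of $a$ or a function of $b$. In particular a saturated event meets $\mathcal I_t$ in a set of the form $A'\times B_t$ or $A_t\times B'$.*
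2. *Let $D$ be a union of strata. If $\phi\in L$ is a function of $a$ on $D$ and a function of $b$ on $D^c$, then $1_D\phi\in L_a$ and $1_{D^c}\phi\in L_b$.*
3. *If the decomposition is proper and $\mathcal M$ has no split, then $|A_t|\ge2$ and $|B_t|\ge2$ for some $t$.*

*Proof.* 1. A sum of a nonconstant function on $A_t$ and a nonconstant function on $B_t$ takes at least three values. This gives the assertion on events. Nonempty sets $A'\times B_t$ and $A_t\times B'$ intersect, so all levels of a saturated statistic are of the same form on $\mathcal I_t$.

2. Write $\phi=\phi_a+\phi_b$ with $\phi_a\in L_a$, $\phi_b\in L_b$. Then $\phi_b$ is constant on each stratum in $D$, and $\phi_a$ is constant on each of the others. So $1_D\phi-\phi_a=1_D\phi_b-1_{D^c}\phi_a\in F_s$, which gives both assertions.

3. Suppose not, and let $D$ be the union of the strata with $|B_t|=1$. Since the decomposition is proper, $\emptyset\ne D\ne\mathcal I$. Part 2 applies to every $\phi\in L$, so $D$ gives a split. ∎

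## 3 Prime factors and their uniqueness

### 3.1 Collapsible statistics

A *context-specific statistic* is a map $\pi$ from a nonempty event $E\subset\mathcal I$ onto a set $X$. We identify two such maps when they have the same fibers. We write $\pi\preceq\rho$ if every fiber of $\pi$ is a union of fibers of $\rho$. Equivalently, $\pi=\pi'\circ\rho$ for a context-specific statistic $\pi'$ on the levels of $\rho$. This is a partial order.

For $\lambda\in\mathbb R^X$, let $\pi^*\lambda$ equal $\lambda\circ\pi$ on $E$ and zero elsewhere. For $\theta\in\mathbb R^{\mathcal I}$ put

$$
\pi_*\theta(x)=\log\sum_{\pi(i)=x}e^{\theta(i)},
$$

and let $L_\pi=\{\lambda\mid\pi^*\lambda\in L\}$ and $\Theta_\pi=\pi_*\log h+L_\pi$.

**Definition 3.** The statistic $\pi$ is *collapsible* if $E$ is saturated and $\pi_*\Theta\subset\Theta_\pi$. It is *prime* if in addition the model $\mathcal M_\pi=(X,\Theta_\pi)$ is prime.

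This is a version for contexts of the collapsibility of Asmussen and Edwards (1983) and of the cuts of Barndorff-Nielsen (1978). Since $\pi_*(\theta+\pi^*\lambda)=\pi_*\theta+\lambda$, a collapsible statistic satisfies $\pi_*\Theta=\Theta_\pi$. Thus $\mathcal M_\pi$ is the family of conditional distributions of $\pi$ given $E$. The space $L_\pi$ does separate $X$. Otherwise two of the sums $\sum_{\pi(i)=x}h(i)e^{\phi(i)}$ would be proportional as functions of $\phi\in L$, whereas distinct exponentials are linearly independent.

**Lemma 2.**

1. *The statistics $a,b$ of a decomposition and the identity maps on the two parts of a split are collapsible. Their models are the factors.*
2. *Let $\rho$ be collapsible. Then $\pi'$ is collapsible in $\mathcal M_\rho$ if and only if $\pi'\circ\rho$ is collapsible in $\mathcal M$, and the resulting models coincide.*

*Proof.* Part 1 is immediate for a split. For a decomposition it follows from $a_*(\theta_a+\theta_b)-\theta_a\in F_s$ for $\theta_a\in F_a$, $\theta_b\in F_b$. Part 2 follows from $(\pi'\circ\rho)^*=\rho^*\pi'^*$, $(\pi'\circ\rho)_*=\pi'_*\rho_*$ and $\rho_*\Theta=\Theta_\rho$. ∎

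Hence every node of a complete factorization is a collapsible statistic on the original cells.

### 3.2 Unique factorization

**Theorem 1.** *In every complete factorization of $\mathcal M$, the prime leaves are exactly the $\preceq$-maximal prime statistics of $\mathcal M$. Each of them occurs once.*

We call these statistics the *prime factors* of $\mathcal M$. The next statement follows from Theorem 1 and repeated use of (1).

**Corollary 1.** *For any split or decomposition, the set of prime factors of $\mathcal M$ is the disjoint union of those of its two factors. For a table with positive entries,*

$$
\hat p(i)=R_i\prod_{\pi}\hat p_\pi(\pi(i)),
$$

*where $\pi$ runs over the prime factors defined at $i$, and $R_i$ is a product of integer powers of frequencies of saturated events.*

The first assertion is trivial for an improper decomposition, since one factor is then $\mathcal M$ and the other is saturated.

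We prepare four lemmas for the proof of Theorem 1. The plan, familiar from graphs (Leimer (1993)), is to show that a prime object lies on one side of every cut. Our substitute for the clique argument is to let parameters tend to infinity in Definition 3. For $\phi\in L$ put

$$
\mu\phi(x)=\max\{\phi(i)\mid\pi(i)=x\}.
$$

**Lemma 3.** *Let $\pi$ be collapsible. Then $\mu\phi\in L_\pi$ for all $\phi\in L$. Further let $s$ be a saturated statistic with levels $1,\dots,k$, and put*

$$
\bar s=\mu s,\qquad G_x=\{i\mid \pi(i)=x,\ s(i)=\bar s(x)\}.
$$

1. *The statistic $\bar s$ is saturated in $\mathcal M_\pi$.*
2. *For $\phi\in L$, the function $x\mapsto\max_{G_x}\phi$ belongs to $L_\pi$.*
3. *The function $x\mapsto\log\sum_{i\in G_x}h(i)$ belongs to $\Theta_\pi$.*

*Proof.* The functions $N^{-1}\{\pi_*(\log h+N\phi)-\pi_*\log h\}$ belong to $L_\pi$ and converge to $\mu\phi$ as $N\to\infty$. Part 1 follows from $1_{\{\bar s\ge r\}}=\mu1_{\{s\ge r\}}$. The function in Part 2 equals $\mu(\phi+Ns)-N\bar s$ for large $N$. The function in Part 3 is the limit of $\pi_*(\log h+Ns)-N\bar s\in\Theta_\pi$. ∎

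**Lemma 4.** *Let $\pi:E\to X$ be prime, and let $D$ be an event with $1_D\,\pi^*L_\pi\subset L$. Then $E\subset D$ or $E\subset D^c$.*

*Proof.* Put $Y=\pi(E\cap D)$. For a positive $\lambda\in L_\pi$ we have $1_Y\lambda=\mu(1_D\pi^*\lambda)\in L_\pi$. Positive functions span $L_\pi$, and $\mathcal M_\pi$ has no split. Hence $Y$ is empty or equal to $X$. The same argument applies to $D^c$.

If the conclusion fails, every fiber of $\pi$ therefore meets both $D$ and $D^c$. Then $\max(\lambda,0)=\mu(1_D\pi^*\lambda)\in L_\pi$ for all $\lambda\in L_\pi$. Take an injective $\lambda$ and add a constant so that it is positive at exactly one point $x$. We obtain $1_{\{x\}}\in L_\pi$. So $\{x\}$ splits off from $\mathcal M_\pi$, a contradiction. ∎

**Lemma 5.** *Let $\pi:E\to X$ be prime. Take a basis $\lambda_1,\dots,\lambda_d$ of $L_\pi$ and put $Q=(\pi^*\lambda_1,\dots,\pi^*\lambda_d)$. On each stratum of a decomposition $(a,b,s)$ of $\mathcal M$, the map $Q$ is a function of $a$ or a function of $b$.*

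*Proof.* Identify $X$ with $Q(E)\subset\mathbb R^d\setminus\{0\}$, so that the elements of $L_\pi$ are linear forms. Write $Q=u+w$, where the coordinates of $u$ lie in $L_a$ and those of $w$ lie in $L_b$. By Lemma 1, $R_t=E\cap\mathcal I_t$ is a rectangle. Hence

$$
X_t:=Q(R_t)=U_t+W_t,\qquad U_t=u(R_t),\quad W_t=w(R_t).
$$

*Step 1: the addition map $U_t\times W_t\to X_t$ is bijective.* We may assume $R_t\neq\emptyset$. Number the strata so that $t$ is the last. Then $G_x=\{i\in R_t\mid Q(i)=x\}$ for $x\in X_t$. By Lemma 3, for each coordinate $u_j$ the function

$$
\omega_j(x)=\max_{G_x}u_j+\max_{G_x}(-u_j)
$$

is a linear form in $x$.

Suppose that $x=u'+w'=u''+w''$ are two different representations. Then $x$ is the midpoint of the distinct points $u'+w''$ and $u''+w'$ of $X_t$. So each vertex of the convex hull of $X_t$ has only one representation, and $\omega_j$ vanishes there. By linearity $\omega_j$ vanishes on $X_t$. Thus $u$ is constant on $G_x$ for every $x\in X_t$, as required.

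*Step 2: every numbering of the strata induces a decomposition of $\mathcal M_\pi$.* For $x\in X$ let $x=\bar u(x)+\bar w(x)$ be its unique representation in $U_{\bar s(x)}+W_{\bar s(x)}$. Then $u=\bar u(x)$ and $w=\bar w(x)$ on $G_x$. Put

$$
\bar a=(\bar s,\bar u),\qquad\bar b=(\bar s,\bar w).
$$

We check Definition 1 for $(\bar a,\bar b,\bar s)$.

Condition 2 is Part 1 of Lemma 3. The set $\{\bar s=t\}$ is contained in $X_t\cong U_t\times W_t$, and its indicator is a linear form. This indicator is additive on $U_t\times W_t$, so the set is a rectangle as in Lemma 1. This is Condition 1.

By Part 2 of Lemma 3, the coordinates of $\bar u$ and $\bar w$ belong to $L_\pi$. Since $\lambda_j=\bar u_j+\bar w_j$, the first half of Condition 3 holds. Finally $G_x$ is the subrectangle of $R_{\bar s(x)}$ on which $u=\bar u(x)$ and $w=\bar w(x)$. Hence $\sum_{G_x}h_ah_b$ is a function of $\bar a(x)$ times a function of $\bar b(x)$. By Part 3 of Lemma 3, one element of $\Theta_\pi$, and therefore every element, lies in $F_{\bar a}+F_{\bar b}$.

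*Step 3.* Suppose $\mathcal I_t\subset E$, and number $t$ last. Then $\{\bar s=t\}$ is the whole of $U_t\times W_t$. Since $\mathcal M_\pi$ is prime, $\bar a$ or $\bar b$ is injective. So $w$ or $u$ is constant on $\mathcal I_t$.

Suppose $\mathcal I_t\not\subset E$. By Lemma 1, $Q$ vanishes on a set $\{\alpha\}\times B_t$ or $A_t\times\{\beta\}$. Again $w$ or $u$ is constant on $\mathcal I_t$. ∎

**Lemma 6.** *Let $\pi:E\to X$ be prime, and let $\rho_1,\rho_2$ be the two factors of a split or a decomposition of $\mathcal M$. Then $\pi\preceq\rho_r$ for exactly one $r$.*

*Proof.* For a split, apply Lemma 4 with $D=E_1$.

For a decomposition, let $D$ be the union of the strata on which $Q$ is a function of $a$. By Lemma 5 and Part 2 of Lemma 1, the coordinates of $1_DQ$ lie in $L_a$ and those of $1_{D^c}Q$ lie in $L_b$. By Lemma 4, $Q$ equals $1_DQ$ or $1_{D^c}Q$. The fibers of $\pi$ are the nonzero level sets of $Q$, so $\pi\preceq a$ or $\pi\preceq b$.

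If both hold, the indicator of every fiber of $\pi$ lies in $F_a\cap F_b=F_s\subset L$. Then $\mathcal M_\pi$ is saturated and is not prime. ∎

*Proof of Theorem 1.* Fix a complete factorization and a prime statistic $\pi$. By Lemmas 2 and 6, the nodes $\rho$ with $\pi\preceq\rho$ form a single path from the root to a leaf. This leaf has at least two cells, so it is prime. If $\pi$ is maximal, it equals this leaf and no other.

Conversely let $\rho$ be a prime leaf, and suppose $\rho\preceq\pi$ with $\pi$ prime. There is a leaf $\rho'$ with $\pi\preceq\rho'$. Only one leaf dominates $\rho$, so $\rho'=\rho$ and $\pi=\rho$. Hence $\rho$ is maximal. ∎

## 4 Prime factors of hierarchical models

Let $\mathcal I=[I_1]\times\dots\times[I_m]$ with all $I_v\ge2$, and let $h=1$. Let $\Delta$ be a simplicial complex with vertex set $[m]$, and let $H_\Delta=\sum_{D\in\Delta}F_{i_D}$. The subcomplex induced on $C$ is denoted by $\Delta(C)$. A face, possibly empty, is *separating* if the other vertices fall into two nonempty sets joined by no edge.

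Recursive cutting along dividers ends with the complexes $\Delta(C)$, where $C$ runs over the maximal compact components, and these have no separating face (Malvestuto and Moscarini (2000)). Let $Z(C)$ be the intersection of the facets of $\Delta(C)$. The following theorem shows that, after conditioning on $Z(C)$, no recoding reduces these components further.

**Theorem 2.** *The hierarchical model $H_\Delta$ has one prime factor for each maximal compact component $C\notin\Delta$ and each marginal cell $j_{Z(C)}$, and no others. This factor is the statistic $i_{C\setminus Z(C)}$ on the event $\{i_{Z(C)}=j_{Z(C)}\}$. Its model is $H_{\Delta(C\setminus Z(C))}$.*

*Proof.* Cut along the dividers, and split each $H_{\Delta(C)}$ according to $i_{Z(C)}$. If $C\in\Delta$ we get single cells. Otherwise we get copies of $H_\Gamma$ with $\Gamma=\Delta(C\setminus Z(C))$. No vertex lies in all facets of $\Gamma$. No face separates $\Gamma$, since its union with $Z(C)$ would separate $\Delta(C)$. By Theorem 1 it suffices to show that such an $H_\Gamma$ is prime.

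We use the following fact.

(∗) If $0\ne\phi\in H_\Gamma$ vanishes outside $\{i_D=j_D\}$, then $D\in\Gamma$. If moreover $\phi$ depends on $i_v$ with $v\notin D$, then $D\cup\{v\}\in\Gamma$.

To see this, let $\partial_v$ be the identity minus averaging over $i_v$, and put $\partial_D=\prod_{v\in D}\partial_v$. If $D'\notin\Gamma$, then $\partial_{D'}$ annihilates $H_\Gamma$. Writing $\phi=1_{\{j_D\}}\otimes\psi$, we get $\partial_D\phi=(\partial_D1_{\{j_D\}})\otimes\psi\ne0$. The same computation with $\partial_v\psi$ in place of $\psi$ gives the second assertion.

Suppose that $E$ gives a split. Then $1_E$ depends on some $i_v$. Choose a facet $D$ not containing $v$. For some $j_D$, the function $1_E1_{\{i_D=j_D\}}\in H_\Gamma$ depends on $i_v$. By (∗), $D\cup\{v\}$ is a face, a contradiction.

Suppose next that $(a,b,s)$ is a proper decomposition. By Lemma 1 there is a stratum with $|A_t|,|B_t|\ge2$. On this stratum each variable is a nonconstant function of $a$, a nonconstant function of $b$, or a constant. Let $V_a,V_b,D$ be the three resulting sets of vertices. Both $V_a$ and $V_b$ are nonempty, because the variables separate the cells. No edge $\{v,v'\}$ joins them, since the saturated statistic $(i_v,i_{v'})$ would violate Lemma 1. Applying (∗) to $1_{\mathcal I_t}$ gives $D\in\Gamma$. So $D$ is a separating face, a contradiction. ∎

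## 5 Recognition of decompositions

In statements on running time, the input is a rational configuration with all its columns listed, together with rational weights.

### 5.1 Models without prime factors

A decomposable graphical model has no prime factor, and its graph can be dismantled by removing simplicial vertices (Dirac (1961), Fulkerson and Gross (1965)). We now give an analogue for all log-affine models.

**Definition 4.** Two disjoint nonempty saturated events $C,C'$ are *twins* if there is a bijection $\sigma:C\to C'$ such that, for each $\theta\in\Theta$, the difference $\theta(\sigma i)-\theta(i)$ does not depend on $i\in C$. We say that $i$ and $\sigma i$ are *matched*. *Deleting a twin* means restricting $\Theta$ to $\mathcal I\setminus C'$.

**Theorem 3.** *The following are equivalent.*

1. *$\mathcal M$ has no prime factor.*
2. *$\mathcal M$ can be reduced to saturated models by decompositions alone.*
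3. *Some sequence of twin deletions ends in a single cell.*
4. *Every maximal sequence of twin deletions ends in a single cell.*

*These conditions can be tested in polynomial time.*

The main point is the existence of twins. For the induction we prescribe where they occur.

**Lemma 7.** *Suppose that $\mathcal M$ has no prime factor. Then every saturated event $E$ with $|E|\ge2$ contains two cells matched by a pair of twins.*

*Proof.* We use induction on $|\mathcal I|$. The model has a split or a proper decomposition, and by Corollary 1 neither factor has a prime factor. Note that any two distinct saturated singletons are twins.

For a split, twins of a factor are twins of $\mathcal M$. If $|E\cap E_r|\ge2$ for some $r$, we use induction. Otherwise $E$ consists of two saturated singletons.

Now let $(a,b,s)$ be a proper decomposition. We first describe how twins lift. Let $C,C'$ be twins of $\mathcal M_a$ which match some $\alpha\in A_t$ with some $\alpha'\in A_{t'}$. The indicator of each stratum lies in $L_a$, so it changes by a constant under $\sigma$.

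- If $t=t'$, then $\sigma$ preserves $s$. The map $(\gamma,\beta)\mapsto(\sigma\gamma,\beta)$ makes $a^{-1}(C)$ and $a^{-1}(C')$ twins of $\mathcal M$.
- If $t\ne t'$, then $C\subset A_t$ and $C'\subset A_{t'}$. The two preimages are twins of $\mathcal M$ provided $|B_t|=|B_{t'}|=1$.

Suppose $E\supset A_t\times\{\beta\}$ with $|A_t|\ge2$. We apply induction to the saturated event $A_t$ of $\mathcal M_a$ and use the first lift. The case $E\supset\{\alpha\}\times B_t$ with $|B_t|\ge2$ is symmetric.

In the remaining case, Lemma 1 shows that every stratum meeting $E$ has $|A_t|=1$ or $|B_t|=1$. Let $D$ be the union of the strata with $|B_t|=1$. By Part 2 of Lemma 1, $1_{E\cap D}\in L_a$ and $1_{E\setminus D}\in L_b$. Moreover $a$ is injective on $E\cap D$, and $b$ is injective on $E\setminus D$. If one of these two sets has at least two cells, we apply induction in the corresponding factor, and one of the two lifts is available. Otherwise $E$ consists of two saturated singletons. ∎

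*Proof of Theorem 3.* Given twins $C,C'$, let $a$ identify $i$ with $\sigma i$ for each $i\in C$. Put $b=(1_C,1_{C'})$ and $s=1_{C\cup C'}$. For $\theta$ in $\Theta$ or in $L$, subtracting a suitable multiple of $1_{C'}$ leaves a function of $a$. So $(a,b,s)$ is a decomposition. Its factor $\mathcal M_b$ is saturated, and $\mathcal M_a$ is the model with $C'$ deleted.

This proves 3 ⇒ 2. By Corollary 1 it also shows that deleting a twin preserves Condition 1. Lemma 7 with $E=\mathcal I$ then gives 1 ⇒ 4. The implication 4 ⇒ 3 is trivial, and 2 ⇒ 1 follows from Corollary 1.

It remains to find twins. The map $\sigma$ translates the columns by a fixed vector $z$, which is a difference of two columns. The linear form $1_C$ takes the value $-1$ at $z$. Hence

$$
C=\{i\mid q(i)+z\text{ is a column}\}.
$$

So there are at most $|\mathcal I|^2$ candidates. For each we test disjointness, saturation of the two events, and constancy of $h(\sigma i)/h(i)$. Fewer than $|\mathcal I|$ deletions are made. ∎

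### 5.2 Hardness of the general problem

**Theorem 4.** *It is NP-complete to decide whether a model has a proper decomposition, and coNP-complete to decide whether it is prime. This holds even for $K\times2^5$ tables with $h=1$ and configurations with entries in $\{0,1,\dots,5\}$.*

*Proof.* A proposed split or decomposition can be verified by linear algebra and by checking $2\times2$ minors of $h$. This gives membership in NP and coNP.

A *matching cut* of a graph is a coloring of the vertices with two colors, both of which are used, such that each vertex has at most one neighbor of the other color. Deciding whether one exists is NP-complete (Chvátal (1984)). We may assume that the graph $G$ is connected and has minimum degree at least two, since the other cases are trivial.

*The model.* Let $T$ contain one triple $\tau=(l,c,r)$ for each vertex $c$ and each unordered pair of its neighbors $l,r$. The cells are $(\tau,y)\in T\times\{0,1\}^5$. Take distinct unit vectors $e_\tau,f_\tau,g_\tau$ for $\tau\in T$ and $d_v$ for the vertices $v$, and put

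$$
q(\tau,y)=e_\tau+y_2f_\tau+y_4g_\tau+y_1(1+y_2)d_l+y_3(3+y_2+y_4)d_c+y_5(1+y_4)d_r. \tag{2}
$$

Given $\tau$, the variables $y_1,\dots,y_5$ form a Markov chain. Different chains share the parameters of their common vertices.

Call two cells a *$v$-pair* if their columns differ by a nonzero multiple of $d_v$. If $v\in\tau$, a cell $i=(\tau,y)$ lies in exactly one $v$-pair, and we write the column of its partner as $q(i)+z_v(i)d_v$. If $v\notin\tau$, it lies in none, and we put $z_v(i)=0$. Thus

$$
z_l=(-1)^{y_1}(1+y_2),\qquad z_c=(-1)^{y_3}(3+y_2+y_4),\qquad z_r=(-1)^{y_5}(1+y_4). \tag{3}
$$

The vector $(z_v(i))_v$ determines the cell $i$.

Two different $v$-pairs lie on distinct parallel lines and form a circuit. Hence all cells whose triple contains $v$ lie on one side of any split. Every edge of $G$ lies in a triple and $G$ is connected, so the model has no split. It remains to show that it has a proper decomposition if and only if $G$ has a matching cut.

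*From a cut to a decomposition.* Name the colors $a$ and $b$, and define the statistics separately for each $\tau$. If $l,c,r$ have the same color, the statistic of that color is $(\tau,y)$, while the other statistic and $s$ both equal $\tau$. Otherwise exactly one end differs from $c$ in color. If it is $l$, the statistic with the color of $l$ is $(\tau,y_1,y_2)$, the other is $(\tau,y_2,\dots,y_5)$, and $s=(\tau,y_2)$. The case of $r$ is symmetric.

The strata are rectangles, $s$ is saturated, and each coordinate of (2) is a function of $a$ or of $b$. The decomposition is proper because both colors are used.

*From a decomposition to a cut.* Let $(a,b,s)$ be proper. For cells $i,i'$ in one stratum, Condition 3 gives

$$
q(i)+q(i')=q(a(i),b(i'))+q(a(i'),b(i)). \tag{4}
$$

Let $i=(\tau,0)$, and let $i'$ be obtained by changing one $y_k$ to 1. No third column is supported within the support of $q(i)+q(i')$, and all columns are nonnegative. Hence (4) shows the following.

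(∗∗) If two such cells lie in one stratum, they have the same $a$ or the same $b$.

Let $\ell$ be the linear form given by the indicator of a stratum. Then $z_v(i)\ell(d_v)\in\{0,\pm1\}$ for all $i$. Since $|z_v|$ takes at least two nonzero values, $\ell(d_v)=0$. So each $v$-pair lies in a stratum. By (∗∗), $d_v$ is annihilated by $L_b$ or by $L_a$, and by Condition 3 not by both. Give $v$ the color $a$ in the first case and $b$ in the second.

We claim that if $v$ has color $a$, then $z_v$ is a function of $a$. Suppose $a(i)=a(i')$ and $q(j)=q(i)+\kappa d_v$ with $\kappa\ne0$. Since $L_b$ annihilates $d_v$ and separates the levels of $b$, we have $b(j)=b(i)$. By (4), the cell $(a(j),b(i'))$ has column $q(i')+\kappa d_v$. So $z_v(i')=\kappa$, and the claim follows by symmetry in $i,i'$. The same holds for color $b$. Since the $z_v$ determine the cell and the decomposition is proper, both colors are used.

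Finally fix $\tau=(l,c,r)$, and let $i_{y_2y_4}$ denote its four cells with $y_1=y_3=y_5=0$. Apply the indicator of the stratum of $i_{00}$ to

$$
q(i_{00})+q(i_{11})=q(i_{10})+q(i_{01}).
$$

It follows that $i_{10}$ or $i_{01}$ lies in this stratum. In the first case $i_{00}$ and $i_{10}$ share $a$ or $b$ by (∗∗). By (3) they differ in both $z_l$ and $z_c$, so $l$ and $c$ have the same color. In the second case $r$ and $c$ have the same color. Hence no vertex has two neighbors of the other color. ∎

Aprile et al. (2021, Theorem 1) recognize $k$-products of matrices in polynomial time for each fixed $k$. For a matrix with distinct columns, these are proper decompositions with $k$ strata in which all but one of the stratum indicators are rows, and every row belongs to one side. If we append to (2) the rows $1_\tau(1-y_2)$ and $1_\tau(1-y_4)$, the decomposition built from a matching cut is of this kind. So their problem is NP-hard when $k$ is unrestricted.

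## 6 Examples

### 6.1 Models for square tables

For an $r\times r$ table with $r\ge3$, the linear diagonals-parameter symmetry model of Agresti (1983) is

$$
\log p(i,j)=\alpha_{\{i,j\}}+\delta\,(j-i).
$$

With only two variables it has no separator in the sense of Hara, Sei and Takemura (2012). However

$$
a=\{i,j\},\qquad b=j-i,\qquad s=|j-i|
$$

is a proper decomposition. The factor $\mathcal M_a$ is saturated, and the level $0$ splits off from $\mathcal M_b$. What remains has the columns $(e_{|k|},k)$ for $k=\pm1,\dots,\pm(r-1)$.

For distinct positive $k,k'$, the four columns indexed by $\pm k,\pm k'$ form a circuit, so there is no split. No four distinct columns satisfy a relation of the form (4), so by Lemma 1 there is no proper decomposition. Hence the only prime factor is $j-i$ on the event $\{i\ne j\}$. By Theorem 1, every complete factorization leads to this statistic.

If $\delta\,(j-i)$ is replaced by free parameters $\delta_{j-i}$, as in Goodman (1979), both factors are saturated and there is no prime factor.

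### 6.2 Unsaturated dividers

Toric fiber products of higher codimension replace Condition 2 by the weaker requirement that $L\cap F_s$ separate the levels of $s$. Uniqueness then fails. Take unit weights throughout, and let

$$
\mathcal I=\{(x,y,z)\in\{0,1\}^2\times\{0,1,2\}\mid x+y+z\le2\},\qquad L=\operatorname{span}(1,x,y,z).
$$

The choice $a=(x,y)$, $b=(x+y,z)$, $s=x+y$ gives a square, which reduces to single cells, and a triangle with six cells. The choice $a=(x,y+z)$, $b=(y,z)$, $s=y+z$ gives two trapezoids with five cells each.

Neither the triangle nor the trapezoid can be reduced, even in the weaker sense. In both, $\dim L=3$. A split would put all cells but one on a line. A proper decomposition would have $\dim L_a=\dim L_b=2$, so $L_a\cap L_b$ would consist of the constants. Then $s$ would be constant, and the convex hull would be a parallelogram. Thus even the number of indecomposable factors depends on the first cut.

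## 7 Concluding remarks

We have shown that the pieces left by saturated cuts and splits belong to the model itself, and do not depend on the variables used to describe it. Only the prime leaves of a complete factorization are canonical. The dividers and the shape of the tree are not.

Primality refers to these two operations only. The Hardy–Weinberg model has three collinear columns and is prime, although its MLE is rational. So Theorem 3 does not classify the models with rational MLE.

The dividers in the proof of Theorem 4 have many levels. We do not know whether a divider with a bounded number of levels can be found in polynomial time from an arbitrary configuration, when its indicators are not supplied as rows. It would also be useful to identify classes of context-specific models whose prime factors can be read off as in Theorem 2.
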